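# Dimension-Free Traffic of the Significantly Modified Filter on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameter server can keep a remote copy of its model current by sending an entry only after it has drifted by more than $\Delta$. We ask how many entries this filter sends during a whole training run on a convex composite problem with a minimizer within distance $R$ of the start. Let $K=R/\Delta$ be large, and suppose first that the copy is not used to compute gradients. Under conditions on the learning rate and initial gap, $T$ iterations of delayed proximal gradient send $\Theta(K^2\sqrt{\log T})$ entries in the worst case over problems and dimensions. On least squares the worst case for an infinite run is $\Theta(K^2\log^2K)$, and no uniformly convergent method confined to the span of its gradients does better. We give a synchronous first-order method that reads the state of the filter and breaks this barrier. For any fixed $\eta>0$ it converges at rate $O(1/t^2)$ and sends at most $(1+\eta)K^2$ entries in total, while delivering the minimizer alone can take $K^2-1$. When clients do train on the filtered copy, we obtain a dimension-free bound on parameter traffic for separable regularizers and losses that are smooth in the maximum norm.

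## 1 Introduction

Large models are often needed in several places while they are being trained. Backups protect them against failures, and serving nodes use them to answer queries. Resending billions of parameters after every update is wasteful. The parameter server of Li et al. [14] therefore offers a *significantly modified* filter, which withholds an entry until it differs from its last transmitted value by more than a threshold.

The analysis in [14] treats the filter as a source of error and does not count what it sends. Related triggers appear in Gaia [11], LAG [7] and EventGraD [9], and randomized sparsification gives communication sublinear in the dimension for linear models [1]. To our knowledge, the worst-case traffic of the filter itself has not been determined.

The closest bounds use the length $\ell$ of the trajectory. Lazy updates in interior point methods maintain an entrywise approximation with about $(\ell/\Delta)^2$ changes, up to logarithms [13]. For gradient descent on quadratics with condition number $\kappa$, Gupta et al. [10] show that the worst $\ell$ in high dimension has order $R\sqrt{\log\kappa}$. The resulting traffic bound diverges with $\kappa$. In harmonic analysis, jump inequalities give $O(K^2)$ changes for linear iterations with a symmetric doubly stochastic matrix [15], a structure that learning problems rarely have.

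In this paper we count transmitted entries directly. The first three results below concern a copy that does not influence the gradients.

**Optimal Traffic.** A coordinatewise function on the server lets an accelerated synchronous method keep the copy current forever with $(1+\eta)K^2$ entries. The leading constant is optimal (Theorem 5).

**A Barrier for Standard Methods.** Every gradient span method with a uniform convergence rate sends $\Omega(K^2\log^2K)$ entries on some least squares problem (Theorem 6).

**Tight Bounds under Delays.** With the learning rates of [14] and a bound on the initial gap, delayed proximal gradient has worst-case traffic $\Theta(K^2\sqrt{\log T})$ on convex problems. On least squares it matches the barrier, whatever the horizon, delay or condition number (Theorems 8 and 9).

**Feedback.** Suppose clients train on the filtered copy, the loss is $\Lambda$-smooth in the maximum norm, and the regularizer is separable. Then accuracy $O(\epsilon)$ costs $O(\Lambda R^2/\epsilon)$ pulled entries per client (Theorem 10).

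## 2 Architecture

### 2.1 Overview

A server and $m$ clients minimize $F=f+h$ over $\mathbb R^p$, where $f=\sum_{i=1}^m f_i$. We translate the starting point to $w(0)=0$. Unmarked norms are Euclidean.

**Assumption 1 (Convexity)** *Each $f_i$ is convex with $L_i$-Lipschitz gradient, and $h$ is closed, proper and convex. The objective has a minimizer $w^*$ with $\|w^*\|\le R$.*

Write $L=\sum_iL_i$, $F^*=F(w^*)$ and $K=R/\Delta$. The server publishes models $w(0),w(1),\dots$, and the filter maintains a copy with $v(0)=0$ and

$$v_k(t)=\begin{cases}w_k(t)&\text{if }|w_k(t)-v_k(t-1)|>\Delta,\\ v_k(t-1)&\text{otherwise.}\end{cases}\tag{1}$$

Thus $\|v(t)-w(t)\|_\infty\le\Delta$ always. The *traffic* $N(T)$ is the number of pairs $(k,t)$ with $t\le T$ for which the first case occurs. Only this stream is counted. Gradient pushes are exact throughout.

### 2.2 Application Examples

**Replicas and serving nodes.** Training uses exact parameters, and a backup or serving node holds $v(t)$. Its linear prediction on features $x$ is within $\Delta\|x\|_1$ of that of the published model, which suits sparse data. We call this the *passive* setting.

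**Filtered pulls.** Clients evaluate their gradients at delayed versions of $v(t)$, and each client receives $N(T)$ entries. We call this the *feedback* setting.

## 3 Interface

### 3.1 Delayed Proximal Gradient

Let $\mathrm{Prox}_\gamma(x)$ minimize $h(y)+\|x-y\|^2/(2\gamma)$ over $y$. The update of [14] with a constant learning rate is

$$w(t+1)=\mathrm{Prox}_\gamma[w(t)-\gamma s(t)],\qquad s(t)=\sum_i\nabla f_i(y_i(t)).\tag{2}$$

Here $y_i(t)=w(t_i)$ in the passive setting and $y_i(t)=v(t_i)$ with feedback. The indices $\max(0,t-\tau)\le t_i\le t$ are arbitrary.

**Assumption 2 (Learning Rate and Start)** *We have $\rho:=\gamma(1+\tau)L<1$ and $F(0)-F^*\le LR^2/2$.*

The first condition is that of [14]. The second is automatic if $h=0$ or $h=\lambda\|\cdot\|_1$, since then $h(w^*)=-\langle\nabla f(w^*),w^*\rangle$. Throughout, $C$ denotes constants that depend at most on $\rho$. The next assumption is needed only with feedback.

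**Assumption 3 (Feedback)** *The regularizer is a sum of functions of single coordinates, and $\|\nabla f_i(x)-\nabla f_i(y)\|_1\le\Lambda_i\|x-y\|_\infty$ for all $x,y$.*

Write $\Lambda=\sum_i\Lambda_i$. For an averaged logistic loss whose feature vectors have $\ell_1$ norm at most $\sigma$, one can take $\Lambda=\sigma^2/4$ in any dimension.

### 3.2 A Filter-Aware Function on the Server

Fix $0<\eta\le1/5$. Let $\psi$ be the even function with $\psi(0)=0$ and

$$\psi'(u)=\min\{(1-\eta)u,\ (\Delta-u)_+/\eta\}\qquad(u\ge0).$$

Then $\psi\ge0$, its derivative is Lipschitz, and $-1/\eta\le\psi''\le1-\eta$ almost everywhere. For $|u|\ge\Delta$ it takes the constant value

$$\bar\psi=\frac{\Delta^2}{2\,(\eta+1/(1-\eta))}.$$

Define the penalty

$$\Phi(w;v)=\tfrac12\|w\|^2-\sum_k\psi(w_k-v_k).\tag{3}$$

As a function of $w$ it is $\eta$-strongly convex with $(1+1/\eta)$-Lipschitz gradient. Each server node can evaluate its part of this gradient locally.

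The *filter-aware method* starts from $z^0=v^0=0$. Stage $j=1,2,\dots$ has two steps.

1. Starting at $z^{j-1}$, run $T_j=\lceil3\cdot2^{j/2}\eta^{-5/2}\rceil$ iterations of FISTA on $(2^j/L)F+\Phi(\cdot\,;v^{j-1})$, with smoothness constant $2^j/\eta$. Call the result $z^j$.
2. Publish $z^j$ through the filter (1), obtaining the copy $v^j$.

The smoothness constant is valid because $2^j+1+1/\eta\le2^j/\eta$. The published model $w(t)$ is the latest $z^j$ available after $t$ evaluations of $\nabla f$. The method needs neither $R$ nor a horizon. Geometrically decreasing regularization is a standard reduction [2]. The new ingredient is the dependence of (3) on the copy.

## 4 Theoretical Analysis

### 4.1 Counting Jumps

Consider a sequence $x(0),\dots,x(T)$ in $\mathbb R^p$. For each $k$, take the largest number of pairs $s_1<t_1\le s_2<t_2\le\cdots$ with $|x_k(t_a)-x_k(s_a)|>\Delta$. Let $J_\Delta(x)$ be the sum of these numbers over $k$. Then

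$$J_{2\Delta}(w)\le N(T)\le J_\Delta(w).\tag{4}$$

Indeed, each transmission completes a $\Delta$-jump, and a $\Delta$-accurate copy must change during every $2\Delta$-jump. Lower bounds on $J_{2\Delta}$ therefore apply to any rule that maintains such a copy by overwriting entries, even one that knows the future.

**Lemma 4** *(a) If $x$ stays in a ball of radius $r$ and has length $\ell$, then $J_\Delta(x)\le4r\ell/\Delta^2$.*

*(b) Suppose $\|x(s)-x(t)\|^2\le V(s)-V(t)$ for all $s\le t$, and $V(0)-V(T)\le Q\Delta^2$. Then $J_\Delta(x)\le CQ\ln^2(2+Q)$.*

**Proof.** For (a), center the ball at zero and let $\chi(u)=u|u|$. We have
$$\tfrac12(a-b)^2\le|\chi(a)-\chi(b)|\le(|a|+|b|)\,|a-b|.$$
Each jump contributes at least $\Delta^2/2$ to the total variation of the sequences $\chi(x_k)$. By Cauchy–Schwarz, their combined variation is at most $2r\ell$.

Part (b) is the Rademacher–Menshov argument [12]. Group the times by the value of $\lfloor16(V(0)-V(t))/\Delta^2\rfloor$. The groups are intervals. Let $y_0,\dots,y_n$ be the values of $x$ at their first times, so $n\le16Q$. Every $x(t)$ is within $\Delta/4$ of the value of its group, hence $J_\Delta(x)\le J_{\Delta/2}(y)$.

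Repeat the last value until $n=2^d$ is a power of two. Every index interval splits into at most $2(d+1)$ dyadic intervals, and nonoverlapping intervals use different ones. Therefore
$$(\Delta/2)^2J_{\Delta/2}(y)\le2(d+1)\sum_{[a,b]\text{ dyadic}}\|y_b-y_a\|^2\le2(d+1)^2Q\Delta^2.\qquad\blacksquare$$

### 4.2 Optimal Traffic and Convergence Guarantee

We use the guarantee of Beck and Teboulle for FISTA [5, Theorem 10.34]. On a convex composite problem with smoothness constant $L'$, started at distance $r$ from a minimizer, $n$ iterations leave an objective gap of at most $2L'r^2/(n+1)^2$.

**Theorem 5** *Under Assumption 1, the filter-aware method satisfies*
$$N(\infty)\le(1+5\eta)K^2,\qquad F(w(t))-F^*\le\frac{1000\,LR^2}{\eta^5t^2}\quad(t\ge T_1).$$
*Conversely, for each $K>1$ there is a quadratic on which every method with $F(w(t))\to F^*$ has $N(\infty)\ge\lceil K^2\rceil-1$.*

**Proof.** Let $H_j=2^j(F-F^*)/L\ge0$. The stage objectives before and after transmission are
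$$\Psi_j=H_j+\Phi(\cdot\,;v^{j-1}),\qquad\Psi_j^+=H_j+\Phi(\cdot\,;v^j),$$
so $\Psi_j=\Psi_{j-1}^++H_{j-1}$. Put
$$\mu_j=\min\Psi_j^+,\qquad E_j=\Psi_j^+(z^j)-\mu_j,\qquad g_j=H_j(z^j),$$
and let $n_j$ be the number of entries sent in stage $j$. Since $\Phi(w;0)\ge\eta\|w\|^2/2$, we have $\mu_0\ge0$. Evaluating at $w^*$ shows that both $\mu_j$ and $\min\Psi_j$ are at most $R^2/2$.

First we examine a transmission. We have
$$\Psi_j^+(w)-\Psi_j(w)=\sum_{k\text{ sent}}\big[\psi(w_k-v_k^{j-1})-\psi(w_k-z_k^j)\big].$$
At $w=z^j$ every summand has value $\bar\psi$ and derivative zero. Its second derivative is at least $-\beta$, where $\beta=1/\eta+1-\eta$. Hence
$$\Psi_j^+(w)-\Psi_j(w)\ge n_j\bar\psi-\tfrac\beta2\|w-z^j\|^2,\tag{5}$$
with equality at $z^j$. That equality gives
$$\mu_j+E_j=\Psi_{j-1}^+(z^j)+\tfrac12g_j+n_j\bar\psi\ \ge\ \mu_{j-1}+\tfrac12g_j+n_j\bar\psi.\tag{6}$$

Next we bound $E_j$. Let $w'$ minimize $\Psi_j^+$, and set $w=z^j+\lambda(w'-z^j)$ with $\lambda=\eta/(\beta+\eta)\ge\eta^2/2$. By (5) and strong convexity,
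$$\Psi_j(w)-\Psi_j(z^j)\le-\lambda E_j+\tfrac\lambda2\big(\beta\lambda-\eta(1-\lambda)\big)\|w'-z^j\|^2=-\lambda E_j.$$
Let $r_j$ be the distance from $z^{j-1}$ to the minimizer of $\Psi_j$. The FISTA guarantee yields
$$E_j\le\frac2{\eta^2}\big(\Psi_j(z^j)-\min\Psi_j\big)\le\frac49\eta^2r_j^2\le\eta\cdot\frac{\eta r_j^2}2.$$
For $j=1$ we have $\eta r_1^2/2\le\min\Psi_1\le R^2/2$. For $j\ge2$, strong convexity and $\Psi_j\ge\Psi_{j-1}^+$ give
$$\eta r_j^2/2\le\Psi_j(z^{j-1})-\min\Psi_j\le E_{j-1}+g_{j-1}.$$
Summing over any initial set of stages, $(1-\eta)\sum E_j\le\eta R^2/2+\eta\sum g_j$. Insert this into the sum of (6) and use $\eta/(1-\eta)\le1/4$:
$$\bar\psi\sum_jn_j+\frac14\sum_jg_j\le\frac{R^2}{2(1-\eta)}.\tag{7}$$

The traffic is thus at most $K^2(\eta+1/(1-\eta))/(1-\eta)\le(1+5\eta)K^2$. Inequality (7) also gives $F(z^j)-F^*\le\frac52\,2^{-j}LR^2$. While $z^j$ is the published model,
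$$t<T_1+\dots+T_{j+1}\le20\cdot2^{j/2}\eta^{-5/2},$$
which proves the rate.

For the converse, take $F(w)=\frac L2\|w-w^*\|^2$, where $w^*$ has norm $R$ and $\lceil K^2\rceil-1$ equal positive entries. Each entry exceeds $\Delta$, so each must eventually be sent. ■

The optimal value of the stage objective acts as a meter. A transmission raises it by about $\Delta^2/2$ without moving the minimizer, and the meter can never pass $R^2/2$.

### 4.3 A Barrier for Gradient Span Methods

Let $h=0$. In a *span method*, the model $w(t)$ and the next query point lie in the span of the first $t$ gradients. The coefficients are unrestricted and may depend on the filter. The method has a *uniform rate* if $f(w(t))-f^*\le r(t)LR^2$ on all convex quadratics satisfying Assumption 1, in all dimensions, for some $r(t)\to0$. Examples are gradient descent, Nesterov's method and conjugate gradients.

**Theorem 6** *For every span method with a uniform rate and every $K\ge100$, there is a least squares problem satisfying Assumption 1 on which*
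$$N(\infty)\ge J_{2\Delta}(w)\ge K^2\ln^2K/700.$$

**Proof.** We combine Nesterov's chain quadratic [16] with the Hilbert matrix form of Menshov's example [12]. Scale to $L=4$ and $R=1$, and let $n=\lfloor(K\ln K/18)^2\rfloor\ge K$. Choose integers $1=\ell_1<\dots<\ell_{n+1}$ with
$$r(\ell_{k+1})\le1/(128\,n\ell_k^2).$$

The objective is a sum of $n$ terms on orthogonal blocks. Block $j$ has dimension $2\ell_j$, and its term is
$$\tfrac12(x_1-\beta_j)^2+\tfrac12\sum_{i<2\ell_j}(x_{i+1}-x_i)^2,\qquad\beta_j=(2n\ell_j)^{-1/2}.$$
Add $n$ further orthonormal directions $o_1,\dots,o_n$ on which the objective does not depend. The Hessian has norm at most $4$, and the minimum value $0$ is attained at a unit vector. Let $u_j$ be the normalized indicator of the second half of block $j$.

By induction, the first $t$ gradients are supported on the first $t$ positions of each block. Hence $w(\ell_{k+1})$ is orthogonal to every $o_j$ and to every $u_j$ with $j>k$. For $j\le k$, the $j$th term is at most $4r(\ell_{k+1})$ at this time. By Cauchy–Schwarz, each position in block $j$ is then within $4\sqrt{\ell_jr(\ell_{k+1})}\le\beta_j/2$ of $\beta_j$. So
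$$\langle w(\ell_{k+1}),u_j\rangle\ge(8n)^{-1/2}\qquad(j\le k).$$
These facts hold in whichever orthonormal coordinates the problem is presented to the method.

Now we choose the coordinates. The $n\times n$ matrix $A_{kj}=1/(\pi(k-j+\frac12))$ is Toeplitz with the unimodular symbol $\mathrm ie^{-\mathrm i\theta/2}$ on $(0,2\pi)$, so $\|A\|\le1$. With $S=(I-AA^\top)^{1/2}$, the vectors
$$e_k=\sum_jA_{kj}u_j+\sum_jS_{kj}o_j$$
are orthonormal. Take them as the first $n$ coordinate axes. For $n/2\le k\le n$,
$$w_k(\ell_{k+1})\ge\frac1{\pi\sqrt{8n}}\sum_{i=0}^{k-1}\frac1{i+\frac12}\ge\frac{\ln(2k+1)}{\pi\sqrt{8n}}>\frac{\ln n}{9\sqrt n}\ge\frac2K=2\Delta.$$
Thus $J_{2\Delta}(w)\ge n/2\ge K^2\ln^2K/700$. ■

Deleting $\psi$ from (3) gives, for $h=0$, a span method with the same convergence proof. Theorem 6 then applies to it. The optimal traffic is therefore due to $\psi$, and cannot be obtained from the ridge penalty and infrequent publication alone.

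### 4.4 Delayed Proximal Gradient on Convex Problems

For iteration (2), define
$$a_t=\|w(t+1)-w(t)\|^2,\quad W_t=\sum_{j=t-\tau}^ta_j,\quad G_t=\gamma(F(w(t))-F^*),\quad d_t=\|w(t)-w^*\|,$$
with $a_t=0$ for $t<0$. Let $D_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$. Set $\xi=0$ in the passive setting and $\xi=\gamma\Lambda\Delta^2$ with feedback. The following estimates are of a standard kind [8, 14].

**Lemma 7** *Under Assumptions 1 and 2, and also Assumption 3 in the feedback setting,*
$$d_T^2+\sum_{t<T}\Big(W_t+G_{t+1}+\gamma\sum_iD_i(w^*,y_i(t))\Big)\le C(R^2+T\xi).$$
*In the passive setting, moreover, $\sum_t(t+1)a_t\le CR^2$.*

**Proof.** Put $q=1+\tau$. If a convex function is $M$-smooth in some norm, its Bregman divergence satisfies
$$\frac{\|\nabla f_i(x)-\nabla f_i(y)\|_*^2}{2M}\le D_i(x,y)\le\frac M2\|x-y\|^2\tag{8}$$
in that norm and its dual [5]. Using both norms, replacing $w(t_i)$ by $v(t_i)$ changes $\nabla f_i$ by at most $\sqrt{L_i\Lambda_i}\,\Delta$. So in either setting
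$$\gamma\|\nabla f(w(t))-s(t)\|\le\frac\rho q\sum_{j=1}^\tau\sqrt{a_{t-j}}+\sqrt{\xi/q}.$$
The proximal step gives $(w(t)-w(t+1))/\gamma-s(t)\in\partial h(w(t+1))$. Together with smoothness of $f$, this yields
$$G_{t+1}-G_t\le-\Big(1-\frac\rho2\Big)a_t+\frac\rho{2q}\sum_{j=1}^\tau a_{t-j}+\sqrt{\xi a_t/q}.\tag{9}$$
Let $A=\sum_{t<T}a_t$. Summing (9) and using $qG_0\le R^2/2$ gives $(1-\rho)qA\le R^2/2+\sqrt{T\xi\,qA}$. Hence
$$\sum_{t<T}W_t\le qA\le C(R^2+T\xi).$$

Next, write $y_i=y_i(t)$. For any $u$,
$$f_i(w(t+1))-f_i(u)=\langle\nabla f_i(y_i),w(t+1)-u\rangle+D_i(w(t+1),y_i)-D_i(u,y_i).$$
Split $w(t+1)-y_i=b+b'$ with $b=w(t+1)-w(t_i)$, so that $\|b\|^2\le qW_t$. By convexity, $D_i(w(t+1),y_i)$ is at most the mean of $D_i(y_i+2b,y_i)$ and $D_i(y_i+2b',y_i)$. Then (8) gives $\gamma\sum_iD_i(w(t+1),y_i)\le W_t+\xi$. Adding the subgradient inequality for $h$, we obtain for $u\in\operatorname{dom}h$
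$$\|w(t+1)-u\|^2+2\gamma\Big(F(w(t+1))-F(u)+\sum_iD_i(u,y_i)\Big)\le\|w(t)-u\|^2+2W_t+2\xi.\tag{10}$$
Summing with $u=w^*$ proves the first claim.

For $\xi=0$, multiply (9) by $t$ and sum:
$$(1-\rho)\sum_{t<T}ta_t\le\sum_{t<T}G_{t+1}+\frac{qA}2\le CR^2.\qquad\blacksquare$$

**Theorem 8** *In the passive setting, under Assumptions 1 and 2, iteration (2) has $N(T)\le CK^2\sqrt{1+\ln T}$.*

*Conversely, there are absolute constants $c,c'>0$ with the following property. If $K\ge100$, $\gamma L\le1$ and $\gamma LT\ge c'$, then some instance of Assumption 1 with $h=0$, one client and no delays has*
$$N(T)\ge J_{2\Delta}(w)\ge cK^2\sqrt{\ln(\gamma LT)}.$$
*This remains true if only the iterates $w(2^j)$ are published.*

**Proof.** By Lemma 7, the iterates stay within $CR$ of $w^*$. By Cauchy–Schwarz, their path has length at most $CR\sqrt{1+\ln T}$. Lemma 4(a) gives the upper bound.

The lower bound is a quantitative relative of Baillon's gradient flow that fails to converge strongly [4]. Slowly shrinking spirals, including ones with Gaussian Gram matrices, are a known device in such counterexamples. We need one that is traversed as fast as possible.

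*The spiral.* Scale to $L=1$ and $R=\sqrt2$. Let $n$ be the largest integer with $3^{n^2+1}\le\gamma T$, and choose $c'$ so that $n\ge2000$. Put $\varepsilon=n^{-2}$. The Gaussian kernel is positive definite, so there are unit vectors $z_0,\dots,z_{n^2}$ with $\langle z_i,z_j\rangle=e^{-\varepsilon(i-j)^2}$. Set $x_j=e^{-3\varepsilon j}z_j$ and $b_j=x_{j-1}-x_j$. Direct calculation gives
$$\langle b_j,x_{j+r}\rangle=e^{-\varepsilon(6j+3r+r^2)}\big(e^{2\varepsilon(1-r)}-1\big).$$
Thus $\langle b_j,x_l\rangle\le0$ for $l>j$, and
$$\|b_j\|^2=(e^{4\varepsilon}+e^{2\varepsilon}-1)\langle b_j,x_j\rangle\le2\langle b_j,x_j\rangle.$$
Also $\|b_j\|$ decreases in $j$, and $\|b_1\|\le2/n$.

*The objective.* Define
$$g_j=3^{-j}b_j,\qquad\varphi_j=\sum_{l>j}3^{-l}\|b_l\|^2,\qquad A_j(y)=\varphi_j+\langle g_j,y-x_j\rangle.$$
We claim that $A_j(x_l)\le\varphi_l$ for all $l$, with equality for $l=j-1$ and $l=j$. For $l\le j$, expand $x_l-x_j=\sum_{l<i\le j}b_i$ and use $\langle g_j,b_i\rangle\le3^{-i}\|b_i\|^2$. For $l>j$, the bound $\varphi_j\le\frac123^{-j}\|b_j\|^2\le\langle g_j,x_j\rangle$ gives $A_j(x_l)\le0$.

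It follows that $\varphi=\max(0,A_1,\dots,A_{n^2})$ has subgradient $g_j$ along $[x_{j-1},x_j]$ and is minimized at $x_{n^2}$. Let $f(x)=\min_y\{\varphi(y)+\frac12\|x-y\|^2\}$. This function is convex and $1$-smooth, has the same minimizers, and satisfies $\nabla f(y+g)=g$ for $g\in\partial\varphi(y)$. Start gradient descent at $x_0$, which is within $\sqrt2$ of $x_{n^2}$. A translation restores $w(0)=0$.

*The trajectory.* Let $x(s)$ traverse the $j$th segment with velocity $-g_j$, reach $x_j$ at time $s_j=\sum_{i=1}^j3^i$, and stop at $x_{n^2}$. For $s\in[s_{j-1},s_j-1]$ we have $x(s)=x(s+1)+g_j$, and therefore
$$x(s+\gamma)=x(s)-\gamma\nabla f(x(s)).$$
For $s\in(s_j-1,s_j)$, smoothness and $\nabla f(x(s)+g_j)=g_j$ give $\|\nabla f(x(s))\|\le2\|g_j\|$. The identity then fails by at most $3\gamma\|g_j\|$. At most $2/\gamma$ multiples of $\gamma$ lie in this interval. Since $I-\gamma\nabla f$ is nonexpansive,
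$$\|w(t)-x(\gamma t)\|\le6\sum_j\|g_j\|\le6/n.$$
Let $t$ be the least power of two with $\gamma t\ge s_j$. Then $\gamma t<2s_j$, so $t\le T$ and $x(\gamma t)$ is at most one segment past $x_j$. Hence $\|w(t)-x_j\|\le8/n$.

*The coordinates.* The Gram matrix of $z_0,z_{2n},z_{4n},\dots$ has least eigenvalue at least $1-2\sum_{a\ge1}e^{-4a^2}>0.96$. Gram–Schmidt therefore gives orthonormal vectors $e_a$, for $1\le a\le\lfloor n/2\rfloor$, with
$$\langle x_0,e_a\rangle=0,\qquad\langle x_{2na},e_a\rangle\ge0.9e^{-3}.$$
In a basis containing them, $\lfloor n/2\rfloor$ coordinates each move by at least $0.9e^{-3}-8/n>0.04$.

Finally, let $U$ be the isometry that repeats each coordinate $M=\lfloor K^2/10^4\rfloor$ times and divides by $\sqrt M$. Gradient descent on $f(U^\top\cdot)$ from $Ux_0$ produces the iterates $Uw(t)$. Now $M\lfloor n/2\rfloor$ coordinates each move by more than $0.04/\sqrt M\ge4/K>2\Delta$. ■

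### 4.5 Least Squares and Logistic Regression

The spiral relies on very lopsided level sets. Approximate symmetry removes the dependence on $T$. Symmetry was used in a similar way to prove strong convergence of gradient flows by Bruck [6] and Okochi [17].

**Theorem 9** *Consider (2) in the passive setting under Assumptions 1 and 2. Suppose that for some $\alpha\ge1$ every iterate $w$ satisfies*
$$F\big(w^*-(w-w^*)/\alpha\big)\le F(w).\tag{11}$$
*Then $N(\infty)\le C\alpha K^2\ln^2(2+\alpha K^2)$. If $F$ is quadratic, one can take $\alpha=1$. If $F$ is a logistic loss with feature norms at most $X$, with or without a ridge penalty, one can take $\alpha=2+CXR$.*

**Proof.** Fix $s<t$. For $r<t$, summing (9) from $r+1$ to $t-1$ gives
$$G_t\le G_{r+1}+W_r/2.\tag{12}$$
Apply (10) at times $r=s,\dots,t-1$ with $u=w^*-(w(t)-w^*)/\alpha$. By (11) and (12),
$$\|w(t)-u\|^2\le\|w(s)-u\|^2+3\sum_{r=s}^{t-1}W_r.$$
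Expanding the squares and multiplying by $\alpha$ turns this into
$$\|w(s)-w(t)\|^2\le V(s)-V(t),\qquad V(t)=(1+\alpha)d_t^2+3\alpha\sum_{r\ge t}W_r.$$
Lemma 7 gives $V(0)\le C\alpha R^2$, so Lemma 4(b) applies for every horizon.

A quadratic is even about $w^*$. In the logistic case $\nabla F(w^*)=0$, so $F(w)-F^*$ is a sum of first-order Taylor remainders, and it suffices to check (11) for each. The ridge remainder is even and convex. For $\phi(z)=\ln(1+e^{-z})$ we use $|\phi'''|\le\phi''$, as in [3]. The remainder at displacement $b$ is at least
$$\phi''(z)(e^{-|b|}+|b|-1)\ge\phi''(z)\,b^2/(2+|b|),$$
and for $|b|\le1$ it is at most $\phi''(z)(e^{|b|}-|b|-1)\le\phi''(z)b^2$. So the remainder at $-b/\alpha$ is at most the one at $b$ whenever $\alpha\ge2+|b|$. Along the run, $|b|\le Xd_t\le CXR$. ■

Averaging (12) over $r<t$ gives $G_t\le CR^2/t$. With one client and $h=0$, iteration (2) is therefore a span method with a uniform rate. Theorem 6 shows that the bound for quadratics is tight.

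### 4.6 Feedback

The passive bounds fail when clients train on the copy. Take $F(w)=\frac L2\|w-w^*\|^2$, where all $p$ entries of $w^*$ equal $R/\sqrt p$. Until the first transmission, $w(t)=\gamma Lt\,w^*$. So all $p$ entries are sent by time $T$ whenever $p<(\gamma LTK)^2$. In this example $\Lambda=pL$, and bounding $\Lambda$ restores a dimension-free guarantee.

**Theorem 10** *Consider (2) with feedback under Assumptions 1–3, and let $\bar w=\frac1T\sum_{t=1}^Tw(t)$. Then*
$$N(T)\le C(K^2+\gamma\Lambda T),\qquad F(\bar w)-F^*\le C\Big(\frac{R^2}{\gamma T}+\Lambda\Delta^2\Big).$$
*For $0<\epsilon\le LR^2$, the choices $\Delta=\sqrt{\epsilon/\Lambda}$ and $T=\lceil R^2/(\gamma\epsilon)\rceil$ give error at most $C\epsilon$ and traffic at most $C\Lambda R^2/\epsilon$.*

**Proof.** The error bound follows from Lemma 7 and convexity.

For the traffic, let $P_k$ be the scalar proximal map of coordinate $k$, and put $b_k(t)=\gamma|s_k(t)-\nabla_kf(w^*)|$. The map $u\mapsto P_k(u-\gamma\nabla_kf(w^*))$ is nondecreasing and $1$-Lipschitz, and it fixes $w_k^*$. It therefore sends $w_k(t)$ to a point between $w_k(t)$ and $w_k^*$. That point is within $b_k(t)$ of $w_k(t+1)$, so
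$$|w_k(t+1)-w_k(t)|\le|w_k(t)-w_k^*|-|w_k(t+1)-w_k^*|+2b_k(t).$$
If entry $k$ is sent $N_k$ times, summation gives $N_k\Delta\le|w_k^*|+2\sum_{t<T}b_k(t)$. Since $N_k$ is an integer, either $N_k\le N_k^2\le4|w_k^*|^2/\Delta^2$ or $N_k\le4\sum_{t<T}b_k(t)/\Delta$. Hence
$$N(T)\le4K^2+\frac{4\gamma}\Delta\sum_{t<T}\|s(t)-\nabla f(w^*)\|_1.$$
By (8), Cauchy–Schwarz and Lemma 7,
$$\gamma\sum_{t<T}\|s(t)-\nabla f(w^*)\|_1\le\Big(2\gamma\Lambda T\cdot\gamma\sum_{t<T}\sum_iD_i(w^*,y_i(t))\Big)^{1/2}\le\frac{C(R^2+T\xi)}\Delta.$$
Substituting $\xi=\gamma\Lambda\Delta^2$ proves the traffic bound. The last claim follows because $T\le2R^2/(\gamma\epsilon)$. ■

The filter error in [14] carries an explicit factor $p$, in a setting that also allows nonconvex losses and filtered pushes. In Theorem 10, for fixed $\rho$, neither the threshold nor the final traffic bound depends on $p$ or $\tau$.

## 5 Conclusion

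We determined the worst-case cost of keeping a passive, entrywise accurate copy of a convex training run. Delayed proximal gradient pays order $K^2\sqrt{\log T}$ in general and $K^2\log^2K$ on least squares. A server that reads the state of the filter pays $(1+\eta)K^2$, essentially the worst-case cost of sending the answer once, and retains the accelerated rate. These separations are asymptotic, the hard instances need very long runs, and we report no experiments. We leave open whether the optimal constant can be reached with delayed gradients, and what the filter costs when it is also applied to gradient pushes.

## References

[1] J. Acharya, C. De Sa, D. J. Foster, and K. Sridharan. Distributed learning with sublinear communication. In *ICML*, 2019.

[2] Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. In *NIPS*, 2016.

[3] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

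[4] J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *Journal of Functional Analysis*, 28, 1978.

[5] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[6] R. E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *Journal of Functional Analysis*, 18, 1975.

[7] T. Chen, G. B. Giannakis, T. Sun, and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. In *NeurIPS*, 2018.

[8] H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. *Journal of Machine Learning Research*, 24, 2023.

[9] S. Ghosh, B. Aquino, and V. Gupta. EventGraD: Event-triggered communication in parallel machine learning. arXiv:2103.07454, 2021.

[10] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

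[11] K. Hsieh, A. Harlap, N. Vijaykumar, D. Konomis, G. R. Ganger, P. B. Gibbons, and O. Mutlu. Gaia: Geo-distributed machine learning approaching LAN speeds. In *NSDI*, 2017.

[12] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.

[13] Y. T. Lee and S. S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.

[14] M. Li, L. Zhou, Z. Yang, A. Li, F. Xia, D. G. Andersen, and A. Smola. Parameter server for distributed machine learning. In *NIPS Big Learning Workshop*, 2013.

[15] M. Mirek, E. M. Stein, and P. Zorin-Kranich. Jump inequalities via real interpolation. arXiv:1808.04592, 2018.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] H. Okochi. A note on asymptotic strong convergence of nonlinear contraction semigroups. *Proceedings of the Japan Academy, Series A*, 56, 1980.
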